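# ONE RANDOM FEATURE PER MESSAGE: THE MINIMAX REGRET OF DISTRIBUTED NONLINEAR SUPPORT VECTOR MACHINES FOR SWITCHING NETWORKS

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how long the messages in a switching multi-agent network must be for the agents to learn a kernel support vector machine. Methods based on a fixed random feature mapping need more and more features as the accuracy increases. We show that one random feature per message, rounded to logarithmically many bits, is enough. On arbitrary data streams of length $T$, our algorithm has regret $\widetilde O(R\sqrt{\tau T})$ against the whole ball of radius $R$ in the kernel space, where $\tau$ is the mixing time of the network. Up to logarithmic factors, this is optimal even for unlimited messages. More generally, let the messages have $\beta$ bits, and let an adversary who watches the algorithm choose the inputs from a set of $N$ points. We prove that the minimax regret is then $\widetilde\Theta\big(\min\{T,R\sqrt{\tau T(1+\beta^{-1}\ln N)}\}\big)$. The algorithm also tracks drifting classifiers and satisfies a perceptron-type mistake bound.

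*Keywords:* nonlinear support vector machine, multi-agent system, switching network, random features, communication complexity, regret

*Classification:* 68Q32, 68W15, 93A14

## 1. INTRODUCTION

A nonlinear support vector machine (SVM) is a linear classifier in a reproducing kernel Hilbert space (RKHS), which is usually of infinite dimension. When the data are spread over a network, the agents cannot average their classifiers as they would average vectors. They have to agree on a function by means of finite messages.

One approach is to exchange input points or support vectors [8, 10]. Another is to replace the kernel by $d$ random Fourier features [12] and run a consensus-based method on the coefficients. Wang, Lin and Qin [15] did this for the SVM over jointly connected switching networks, with a rate $O(\ln T/T)$ for the approximate problem. Related methods for regression and online learning appear in [3, 13, 17]. In this approach, each message contains order $d$ numbers, and fixing the features costs order $1/\sqrt d$ in hinge loss per sample. Hence regret $\sqrt T$ against the true kernel space needs order $T$ features.

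Known ways of saving communication do not remove this difficulty. For distributed online convex optimization on fixed graphs, nearly optimal regret with unlimited messages was found in [14]. Under compression ratio $\omega$, the bounds of [19] lose a factor $\omega^{-1/2}$, and that paper proves a corresponding lower bound in its model. With one coefficient per message, these bounds give $T/\sqrt d+\sqrt{dT}$, which is at best $T^{3/4}$. Fresh features at each iteration were used in [6] for centralized learning from independent samples. Communication logarithmic in the dimension was obtained in [1], also for independent samples, with messages that grow with the sample size.

This paper asks whether long messages are necessary at all. Its contributions are as follows.

- **Distributed design with one feature per message.** We give an algorithm whose messages have $O(\log(MT))$ bits, where $M$ is the number of agents. Its regret against the full RKHS is $\widetilde O(R\sqrt{\tau T})$. No statistical assumption is made, the bound is free of the input dimension, and $R$ need not be known. The main tool is an inequality (Proposition 3.1) showing that a sum of vectors can be long only if neighboring dyadic blocks of it are correlated. To profit from such a correlation, a block of length $b$ needs only $b$ features.

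- **Matching lower bounds.** We show that unlimited messages cannot improve this regret beyond logarithmic factors. For inputs chosen with knowledge of the algorithm's state, we determine the trade-off between regret and message length (Corollary 5.2). The lower bounds hold for the hinge loss and the Gaussian kernel, and they put no restriction on the form of the algorithm.

Several ingredients are borrowed. Step sizes are learned by coin betting [5, 11] with a mixture of learning rates as in [9], and the learners are added as in [4]. Binary decomposition of running sums is standard [7], and multiscale decomposition of a drifting comparator appears in [20]. Interleaving copies to absorb delay, and repeating labels to prove a delay lower bound, go back to [16]. To our knowledge, Proposition 3.1 and its use for communication are new.

Section 2 states the model. Section 3 proves the dyadic inequality and the feature approximation bound. Section 4 gives the algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

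## 2. PRELIMINARIES AND ONLINE SVM FORMULATION

In this section, we formulate the learning problem and state the assumptions on the network, the kernel and the data.

At each time $t=1,\dots,T$, agent $i\in\{1,\dots,M\}$ first fixes a classifier $h_{it}:\mathbf R^p\to\mathbf R$. It then receives a sample $(x_{it},y_{it})\in\mathbf R^p\times\{-1,1\}$. Finally, it broadcasts one message to its current out-neighbors.

Let $k$ be a kernel with RKHS $\mathcal H$, and let $C(y,z)=\max\{0,1-yz\}$ be the hinge loss. The network loss of functions $f_1,\dots,f_T$ is
$$
\mathcal C(f_{1:T})=\frac1M\sum_{t=1}^T\sum_{i=1}^M C(y_{it},f_t(x_{it})).
$$
We write $\mathcal C(f)$ for a constant sequence. As usual, each agent is judged on the data of the whole network:
$$
\mathrm{Reg}_i(R)=\mathcal C(h_{i1},\dots,h_{iT})-\inf_{f\in\mathcal H,\ \|f\|\le R}\mathcal C(f).\tag{1}
$$

**Assumption 2.1.** The weight matrices $A(t)$ are nonnegative and doubly stochastic. The entry $A_{ij}(t)$ is positive only if $j=i$ or agent $i$ hears agent $j$ at time $t$, and agent $i$ knows its own row. For a known integer $\tau\le T$ and all $t$,
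$$
\Big\|A(t+\tau-1)\cdots A(t)-\tfrac1M\mathbf 1\mathbf 1^\top\Big\|_2\le\tfrac12 .
$$

For the networks of [15], with connectivity period $B$ and positive weights at least $v$, Lemma 4.2 of that paper gives $\tau=O(M^2Bv^{-1}\ln 2M)$.

**Assumption 2.2.** We have $k(x,x')=\mathbb E_v\langle\psi_v(x),\psi_v(x')\rangle$, where $\psi_v(x)\in\mathbf R^2$ and $\|\psi_v(x)\|\le1$. The agents have a common source of independent copies of $v$.

We call $\psi_v$ a *feature*. For the Gaussian kernel $\exp(-\sigma\|x-x'\|^2)$, take $\psi_v(x)=(\cos v^\top x,\sin v^\top x)$ with $v\sim\mathcal N(0,2\sigma I)$. A regularized offset is included by passing to the kernel $(1+k)/2$. Remark 4.6 treats general bounded kernels.

**Assumption 2.3.** All inputs lie in a finite set $\mathcal X$, which is fixed in advance and need not be known to the agents. Otherwise, the samples at time $t$ may depend on the entire past, including the classifiers $h_{it}$ and all features drawn so far.

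We call the inputs *oblivious* if they are independent of the features. Conditioning on oblivious inputs gives Assumption 2.3 with $|\mathcal X|\le MT$. Thus every data sequence in $\mathbf R^p$ that is fixed in advance is covered.

Fix a confidence level $\delta\in(0,1]$ and a number $d\ge1$ of features per message. The main case is $d=1$. For $R\ge0$, put
$$
\ell=\lceil\log_2T\rceil+1,\quad
\Lambda_0=\frac{\ln|\mathcal X|}{d}+\log_2\frac{16T^3}{\delta},\quad
\Lambda=\Lambda_0+\log_2(1+R),\quad q=\sqrt{\Lambda\ell}.\tag{2}
$$
Note that $\Lambda_0\ge4$ and $q\ge\ell$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2MT(1+R)/\delta)$. They hide no dependence on $p$ or $|\mathcal X|$.

We use Bernstein's inequality [2] in the following form. Take $m$ independent copies of a variable with variance at most $V$ that differs from its mean by at most $c$. With probability at least $1-2e^{-s}$, their average is within
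$$
\sqrt{2Vs/m}+2cs/(3m)\tag{3}
$$
of the mean.

## 3. DISTRIBUTED NONLINEAR SVM LEARNING ON DYADIC BLOCKS

In this section, we first bound a sum of sub-gradients by correlations between its dyadic blocks. We then show how accurately a block can be described by random features.

### 3.1. Dyadic decomposition of the sub-gradient sum

The algorithm will group the samples into batches $n=1,2,\dots$. Batch $n$ defines a linear functional and its representer,
$$
\nu_n(f)=\sum_a\alpha_af(x_a),\qquad g_n=\sum_a\alpha_ak(x_a,\cdot),\qquad\text{where }\sum_a|\alpha_a|\le1,\ x_a\in\mathcal X .\tag{4}
$$
Thus $\|g_n\|\le1$, and $\nu_n(f)=\langle g_n,f\rangle$ for $f\in\mathcal H$. The functional $\nu_n$ is also defined for $f\notin\mathcal H$.

A *block* is a set $J=\{m2^h+1,\dots,(m+1)2^h\}$ with integers $m,h\ge0$. It is a *left block* if $m$ is even, and then its *partner* is $J^+=J+|J|$. Write
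$$
G_J=\sum_{n\in J}g_n,\qquad \nu_J=\sum_{n\in J}\nu_n .
$$
A left block $J$ is *active at $n$* if $n\in J^+$. The blocks active at $n$ correspond to the nonzero binary digits of $n-1$, and they partition $\{1,\dots,n-1\}$. Each positive integer is the last element of exactly one left block.

For a left block $J$, define
$$
\sigma_J=\|G_J\|+4q\sqrt{|J|},\qquad
\Gamma_J=\max\Big\{0,\ \frac{\langle G_J,G_{J^+}\rangle}{\sigma_J}-9q\sqrt{|J|}\Big\}.\tag{5}
$$
For any block $I$, let $\Gamma(I)$ be the sum of $\Gamma_J$ over the left blocks with $J\cup J^+\subseteq I$.

**Proposition 3.1.** For every block $I$ of size $2^h$,
$$
\|G_I\|\le\Gamma(I)+(1+10qh)\sqrt{|I|}.
$$

*Proof.* We use induction on $h$. The case $h=0$ is $\|g_n\|\le1$.

Let $I=J\cup J^+$, $b=|J|$ and $Y=\Gamma_J+9q\sqrt b$. By (5), $\langle G_J,G_{J^+}\rangle\le\sigma_JY$. Hence
$$
\|G_I\|^2\le(\sigma_J+Y)^2+\|G_{J^+}\|^2
=\big(\|G_J\|+\Gamma_J+13q\sqrt b\big)^2+\|G_{J^+}\|^2 .
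$$
Apply the induction hypothesis to $J$ and $J^+$, and then the triangle inequality in $\mathbf R^2$. This gives
$$
\|G_I\|\le\Gamma_J+\Gamma(J)+\Gamma(J^+)+13q\sqrt b+(1+10q(h-1))\sqrt{2b}.
$$
The first three terms sum to $\Gamma(I)$, and $13\sqrt b\le10\sqrt{2b}$. □

The allowances $q\sqrt{|J|}$ at one level add in squares. Therefore each level costs only $O(q\sqrt{|I|})$, however many blocks it has. These allowances will absorb all approximation errors.

### 3.2. Feature mapping approximation of $G_J$

Each left block $J$ receives its own features $v_1,v_2,\dots$, drawn after its batches are complete. Let $w_m=\nu_J(\psi_{v_m})\in\mathbf R^2$. The agents will know approximations $\tilde w_m$ with error at most $1/3$ in each coordinate. During the $j$th batch of $J^+$, they use
$$
\widehat G_{J,j}(x)=\frac1{jd}\sum_{m=1}^{jd}\langle\tilde w_m,\psi_{v_m}(x)\rangle .\tag{6}
$$
Thus the approximation is refined while it is in use.

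**Proposition 3.2.** Fix $\nu_J$, with $b=|J|\le T$. With probability at least $1-\delta/(2T)$, for all $j\le b$, all $x\in\mathcal X$ and all admissible $\tilde w_m$,
$$
|\widehat G_{J,j}(x)-G_J(x)|\le\|G_J\|\sqrt{\frac{2\Lambda_0}{j}}+\frac{4b\Lambda_0}{3j}+\frac12 .\tag{7}
$$
Moreover, $|\widehat G_{J,j}(x)|\le b+1/2$ always holds.

*Proof.* By (4), $\|w_m\|\le b$. By Assumption 2.2,
$$
\mathbb E\langle w_m,\psi_{v_m}(x)\rangle=G_J(x),\qquad
\mathbb E\langle w_m,\psi_{v_m}(x)\rangle^2\le\mathbb E\|w_m\|^2=\|G_J\|^2 .
$$
Apply (3) to $jd$ terms, with $V=\|G_J\|^2$, $c=2b$ and $s=\ln(4T^2|\mathcal X|/\delta)\le d\Lambda_0$. Take a union bound over at most $T|\mathcal X|$ pairs $(j,x)$. Replacing $w_m$ by $\tilde w_m$ changes the average by at most $\sqrt2/3<1/2$, which gives both claims. □

## 4. DISTRIBUTED BETTING-BASED SVM ALGORITHM

The sub-gradient method with a constant step size uses the same multiple of $G_J$ for every active block. Our algorithm instead learns a separate multiple of each approximation (6).

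The network is used only through the following lemma. As in [18], it combines averaging with maximum consensus.

**Lemma 4.1.** Let agent $i$ hold $z_i\in[-2T^2,2T^2]$, and let $\bar z$ be the average of these numbers. Under Assumption 2.1, the agents can compute one common number $\tilde z\in[\bar z-1/3,\bar z]$ in $L_0=O(\tau\log(2MT))$ steps, with messages of $O(\log(2MT))$ bits.

*Proof.* Put $n_1=\tau\lceil\log_2(24\sqrt M\,T^2)\rceil$. Let $Q$ round toward zero to a multiple of $1/(12(n_1+1))$. Start from $\zeta=Q(z)$ and perform $n_1$ steps $\zeta\leftarrow Q(A(t)\zeta)$. All values remain in $[-2T^2,2T^2]$, so they have the stated length.

Stochastic matrices do not increase the maximum norm, so the total rounding error is at most $1/12$. Without rounding, the distance to $\bar z\mathbf 1$ would be at most $2^{-n_1/\tau}\cdot2\sqrt M\,T^2\le1/12$. Hence $|\zeta_i-\bar z|\le1/6$ for all $i$.

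For the next $\tau\lceil\log_2 2M\rceil$ steps, each agent broadcasts the largest value it has seen in this phase. The product of the weight matrices over these steps is within $1/(2M)$ of $\mathbf 1\mathbf 1^\top/M$, so all its entries are positive. Thus every agent learns $\max_i\zeta_i$. Set $\tilde z=\max_i\zeta_i-1/6$. □

We say that the agents *agree on* $\bar z$. For a vector, they treat the coordinates in parallel.

After receiving its sample, agent $i$ forms a *signal* $s_{it}\in[-1,1]$ from the information it has. For the SVM, this is the negative sub-gradient
$$
s_{it}=y_{it}\,\mathbb 1\{y_{it}h_{it}(x_{it})<1\}.\tag{8}
$$
Divide time into *epochs* of $L=3\ell L_0=O(\tau\log^2(2MT))$ steps. Two copies of Algorithm 1 are run, with separate features. One serves the odd epochs and the other the even epochs. Each copy communicates while the other predicts.

A batch of a copy consists of one or more of its successive epochs. The functional and the *mass* of batch $n$ are
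$$
\nu_n(f)=\frac1{3LM}\sum_{t\in\text{batch }n}\ \sum_{i=1}^Ms_{it}f(x_{it}),\qquad
\mu_n=\frac1{3LM}\sum_{t\in\text{batch }n}\ \sum_{i=1}^M|s_{it}| .\tag{9}
$$
Both are network averages of locally known numbers. For a left block of size $b$, let $E_b$ be the set of integer powers of two in $[1/(8b^2),1/(4b)]$.

---

**Algorithm 1** Distributed Betting-based SVM Algorithm (one copy)

**Input:** $M,T,\tau,d$. Set $n=1$. Every variable $W_{J,\eta}$, for $J$ a left block and $\eta\in E_{|J|}$, starts at $1/(6T^2)$.

**For** each epoch served by this copy:

1. Add the epoch to batch $n$. Throughout the epoch, every agent uses
$$
h^{(n)}=\sum_{J\text{ active at }n}\theta_{J,j}\,\widehat G_{J,j},\qquad
j=n-\max J,\qquad \theta_{J,j}=\sum_{\eta\in E_{|J|}}\eta\,W_{J,\eta}.
$$
2. During the next epoch, agree on $\mu_n$. If the agreed value is at least $1/3$, close the batch as follows.

   (a) For each $J$ active at $n$, agree on $r_{J,j}=\nu_n(\widehat G_{J,j})$, obtaining $\tilde r_{J,j}$. Multiply each $W_{J,\eta}$ by $1+\eta\tilde r_{J,j}$.

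   (b) Increase $n$ by one. For each $J$ active at $n$, draw $d$ new features $v$ and agree on the coefficients $\nu_J(\psi_v)$.

---

Theorem 4.2 describes the consensus and the communication cost of the algorithm.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, all agents use the same classifier $h_t$ at every time $t$. Each message has $O(d\log(2MT))$ bits. Every batch has mass at most $1$, and every closed batch has mass at least $1/3$.

*Proof.* An agent's contribution to a mass or a coefficient has norm at most $T$. Its contribution to $r_{J,j}$ is therefore at most $T(T+1/2)\le2T^2$ in absolute value. So Lemma 4.1 applies.

At most $\ell$ blocks are active. Hence step 2 uses the lemma at most $2\ell+1$ times, on vectors of length at most $2d$, and fits into one epoch. The classifiers depend only on common features and agreed values, so they coincide.

Before its last epoch, a batch has mass below $1/3+1/3$, and one epoch adds at most $1/3$. Finally, an agreed mass never exceeds the true mass. □

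In particular, (4) holds. Each copy activates at most $T$ left blocks. Apply Proposition 3.2 to each of them, conditionally on the past at the time it is completed. By a union bound, the event $\mathcal E$ that (7) holds for all these blocks has probability at least $1-\delta$. This event does not depend on $R$.

Consider a copy with $K$ nonempty batches, and set $g_n=0$ for $n>K$. If the run ends before step 2(a) is completed for batch $K$, we complete it in the analysis with $\tilde r=r$. For a left block with $\max J<K$, define its *gain*
$$
B_J=\sum_j\theta_{J,j}\,r_{J,j},
$$
where $j$ runs over the nonempty batches of $J^+$. There are $K-1$ such blocks, and
$$
\sum_{n=1}^K\nu_n(h^{(n)})=\sum_JB_J .\tag{10}
$$
All other left blocks have $G_{J^+}=0$, and hence $\Gamma_J=0$.

The next lemma shows that a block loses almost nothing, and that it collects any correlation beyond its allowance.

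**Lemma 4.3.** We always have $B_J\ge-1/(3T)$. On $\mathcal E$, for every $R>0$,
$$
B_J\ge2\ell R\,\Gamma_J-\frac1{3T}.
$$

*Proof.* Let $b=|J|$, and omit the index $J$ from $r$, $\theta$ and $W$. We have $|\tilde r_j|\le b+1/2+1/3\le2b$. Thus $|\eta\tilde r_j|\le1/2$, and all $W_\eta$ and $\theta_j$ are positive.

Each update increases $\sum_\eta W_\eta$ by exactly $\theta_j\tilde r_j$, which is at most $\theta_jr_j$. Also $|E_b|=\log_2b+2\le2T$. Therefore the final values of $W_\eta$ satisfy
$$
B_J\ge\max_{\eta\in E_b}W_\eta-\frac1{3T}.\tag{11}
$$
This proves the first claim.

Now assume $\mathcal E$, and let $\rho_j=\langle G_J,g_{\max J+j}\rangle$. Then $|\rho_j|\le\|G_J\|\le b$ and $\sum_j\rho_j=\langle G_J,G_{J^+}\rangle$. By (4), (7) and $b\Lambda/j\ge4$,
$$
|\tilde r_j-\rho_j|\le\|G_J\|\sqrt{2\Lambda/j}+2b\Lambda/j .
$$
Since $\sum_{j\le b}j^{-1/2}\le2\sqrt b$ and $\sum_{j\le b}j^{-1}\le\ell$, we get
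$$
\sum_j|\tilde r_j-\rho_j|\le3q\sqrt b\,\|G_J\|+2q^2b\le3q\sqrt b\,\sigma_J .\tag{12}
$$
On $[-1/2,1/2]$, the function $\ln(1+z)$ is $2$-Lipschitz and is at least $z-z^2$. Hence, for every $\eta\in E_b$,
$$
\ln(6T^2W_\eta)=\sum_j\ln(1+\eta\tilde r_j)\ge\eta\langle G_J,G_{J^+}\rangle-\eta^2b\|G_J\|^2-6\eta q\sqrt b\,\sigma_J .\tag{13}
$$

Let $\eta_*=q/(\sigma_J\sqrt b)$. From $4q\sqrt b\le\sigma_J\le b+4q\sqrt b$ we obtain $1/(8b^2)\le\eta_*\le1/(4b)$. So we can choose $\eta\in E_b\cap(\eta_*/2,\eta_*]$.

Put $U=2\ell R$ and $c=U/(\eta\sigma_J)$. Then $c\le2U\sqrt b/q\le4R\sqrt T$, and so $\ln(6T^2c)\le\Lambda\le q^2$. Using $W_\eta\ge c\ln(W_\eta/c)$ and (13), we find
$$
W_\eta\ge U\Big(\frac{\langle G_J,G_{J^+}\rangle}{\sigma_J}-\frac{\eta b\|G_J\|^2}{\sigma_J}-6q\sqrt b\Big)-cq^2
\ge U\Big(\frac{\langle G_J,G_{J^+}\rangle}{\sigma_J}-9q\sqrt b\Big).
$$
Since also $W_\eta>0$, we have $W_\eta\ge U\Gamma_J$. Now apply (11). □

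Theorem 4.4 is the main result. It holds for any signals, and it is stated in terms of their total size
$$
S=\frac1M\sum_{t=1}^T\sum_{i=1}^M|s_{it}|\le T .
$$

**Theorem 4.4.** Under Assumptions 2.1–2.3, the following holds with probability at least $1-\delta$. For all $R,P\ge0$ and all $u_1,\dots,u_T\in\mathcal H$ with $\|u_t\|\le R$ and $\sum_{t<T}\|u_{t+1}-u_t\|\le P$,
$$
\frac1M\sum_{t=1}^T\sum_{i=1}^Ms_{it}\big(u_t(x_{it})-h_t(x_{it})\big)
\le1+110\,q\ell\,\big(R+\ell\sqrt{RP}\big)\sqrt{LS}.\tag{14}
$$
Moreover, the left side never exceeds $1+RS$.

*Proof.* Fix a copy with $K\ge1$ batches, and let $S'$ be its share of $S$. A closed batch contributes $3L\mu_n\ge L$ to $S'$, so
$$
K-1\le S'/L .\tag{15}
$$
By (10) and the first claim of Lemma 4.3, $-3L\sum_n\nu_n(h^{(n)})\le S'/T$. Summing over both copies and using $|u_t(x)|\le R$ gives the bound $1+RS$. This implies (14) if $R=0$ or $S<L$. From now on, assume $R>0$, $S\ge L$ and $\mathcal E$.

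*Step 1: one comparator per batch.* Let $u^{(n)}$ be the comparator at the first step of batch $n$. Let $P_n$ be the path length of $(u_t)$ over the time span of that batch, so that $\sum_nP_n\le P$. Replacing $u_t$ by $u^{(n)}$ changes this copy's part of the left side of (14) by at most
$$
\sum_n3L\mu_n\min\{P_n,2R\}\le\min\{3LP,\,2RS'\}\le\sqrt{6LRPS'} .\tag{16}
$$

*Step 2: expansion over blocks.* Let $\bar K=2^h$ be the least power of two with $\bar K\ge K$. Then $h\le\ell-1$. Put $I=\{1,\dots,\bar K\}$, and $u^{(n)}=u^{(K)}$ for $n>K$. For $J\cup J^+\subseteq I$, let $\Delta_J=u^{(\min J^+)}-u^{(\min J)}$. The blocks active at $n$ partition $\{1,\dots,n-1\}$, so $u^{(n)}=u^{(1)}+\sum_{J:\,n\in J^+}\Delta_J$. Therefore
$$
\sum_n\langle g_n,u^{(n)}\rangle\le R\|G_I\|+\sum_J\|\Delta_J\|\,\|G_{J^+}\| .\tag{17}
$$
For each of the $h$ possible sizes $b$, there are $\bar K/(2b)$ disjoint pairs $J\cup J^+$. Consequently,
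$$
\sum_{|J|=b}\|\Delta_J\|\,\Gamma(J^+)\le2R\,\Gamma(I),\qquad
\sum_{|J|=b}\|\Delta_J\|\le\min\Big\{P,\frac{R\bar K}b\Big\}\le\sqrt{\frac{RP\bar K}{b}} .
$$
Apply Proposition 3.1 to $G_I$ and to each $G_{J^+}$ in (17). Since $1+2h\le2\ell$ and $1+10qh\le10q\ell$, we obtain
$$
\sum_n\langle g_n,u^{(n)}\rangle\le2\ell R\,\Gamma(I)+10q\ell\big(R+\ell\sqrt{RP}\big)\sqrt{\bar K}.\tag{18}
$$

*Step 3: cancellation.* By (10) and Lemma 4.3,
$$
\sum_n\nu_n(h^{(n)})\ge2\ell R\,\Gamma(I)-\frac{K-1}{3T}.
$$
Subtract this from (18) and multiply by $3L$. Using (15), (16) and $\bar K\le2K$, the copy contributes at most
$$
\frac{S'}T+30q\ell\big(R+\ell\sqrt{RP}\big)\sqrt{2L(L+S')}+\sqrt{6LRPS'} .
$$
Over the two copies, the terms $\sqrt{2L(L+S')}$ sum to at most $2\sqrt{L(2L+S)}\le2\sqrt{3LS}$. The last terms sum to at most $\sqrt{12LRPS}$. Since $60\sqrt3+\sqrt{12}<110$, inequality (14) follows. □

**Corollary 4.5.** Let $d=1$, so that messages have $O(\log(2MT))$ bits, and let the inputs be oblivious.

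(a) *Regret.* With the signals (8), with probability at least $1-\delta$, all comparators as in Theorem 4.4 satisfy
$$
\mathcal C(h_{1:T})-\mathcal C(u_{1:T})\le1+\widetilde O\Big(\sqrt{(R^2+RP)\,\tau T}\Big).
$$
In particular, $\mathrm{Reg}_i(R)\le1+\widetilde O(R\sqrt{\tau T})$ for all $i$ and $R$. The same holds for any convex $1$-Lipschitz losses of the prediction, with negative sub-gradients as signals.

(b) *Mistakes.* With $s_{it}=y_{it}\mathbb 1\{y_{it}h_t(x_{it})\le0\}$, the quantity $S$ is the average number of mistakes per agent. With probability at least $1-\delta$, all $f$ with $\|f\|\le R$ satisfy
$$
S\le\mathcal C(f)+1+\widetilde O\Big(R\sqrt{\tau(\mathcal C(f)+1)}+\tau R^2\Big).
$$

(c) *Training.* Fix the network sequence, and let each agent sample independently and uniformly from its own training set. Let $\mathcal L(f)$ be the average over the agents of the empirical hinge loss. With the signals (8), the common classifier $\bar h=T^{-1}\sum_th_t$ satisfies, for every $\lambda\in(0,1]$,
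$$
\mathbb E\,\mathcal L(\bar h)\le\min_{f\in\mathcal H}\Big\{\frac\lambda2\|f\|^2+\mathcal L(f)\Big\}+\widetilde O\Big(\frac{\tau}{\lambda T}\Big).
$$
Here $\widetilde O$ is taken with $R=\sqrt{2/\lambda}$ and $\delta=1/T$.

*Proof.* We have $|\mathcal X|\le MT$, so $q=\widetilde O(1)$. Also $L=\widetilde O(\tau)$.

(a) By convexity, each difference of losses is at most $s_{it}(u_t(x_{it})-h_t(x_{it}))$. Apply (14) with $S\le T$.

(b) At a mistake, $s_{it}(f(x_{it})-h_t(x_{it}))\ge1-C(y_{it},f(x_{it}))$. Hence (14) gives $S\le a+c\sqrt S$, with $a=\mathcal C(f)+1$ and $c=\widetilde O(R\sqrt\tau)$. This implies $S\le a+c\sqrt a+c^2$.

(c) Let $f$ be the minimizer, so that $\|f\|^2\le2/\lambda$. Apply Theorem 4.4 with $u_t=f$ and $\delta=1/T$, using the bound $1+\|f\|T$ outside $\mathcal E$. The classifier $h_t$ is independent of the samples at time $t$. So Jensen's inequality gives
$$
\mathbb E\,\mathcal L(\bar h)\le\mathcal L(f)+1/T+c\|f\|,\qquad c=\widetilde O(\sqrt{\tau/T}).
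$$
Finally, $c\|f\|\le\lambda\|f\|^2/2+c^2/(2\lambda)$. □

Part (c) compares with the SVM for the exact kernel, with no approximation term. It controls the hinge loss of $\bar h$, which is a finite combination of features and need not belong to $\mathcal H$.

**Remark 4.6.** The results extend to every kernel with $k(x,x)\le1$, at the cost of a logarithmic factor. Let $\xi$ be the isonormal Gaussian process on $\mathcal H$, and write $\xi_x=\xi(k(x,\cdot))$. Put $c=\sqrt{2\ln2T}$, and use the scalar feature $\psi(x)=\max\{-1,\min\{1,\xi_x/c\}\}$.

For $u\in\mathcal H$, the function $\tilde u(x)=\mathbb E[c\,\xi(u)\psi(x)]$ has norm at most $c\|u\|$ in the RKHS of these features. The map $u\mapsto\tilde u$ is linear, so path lengths also grow by at most the factor $c$. Gaussian integration by parts gives $\tilde u(x)=u(x)\,\mathbb P(|\xi_x|\le c)$, whence $|\tilde u(x)-u(x)|\le\|u\|/T$. Applying Theorem 4.4 to $(\tilde u_t)$ therefore costs only the extra term $RS/T\le R\sqrt S$. In particular, this covers linear classifiers on the unit ball in any dimension.

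## 5. LOWER BOUNDS

In this section, we show that the regret of Algorithm 1 is optimal up to logarithmic factors. Algorithms may use common randomness, arbitrary local computation and arbitrary functions as classifiers.

We use the Gaussian kernel on $\mathbf R^N$. Let $z_1,\dots,z_N$ be the coordinate vectors, scaled so that $k(z_i,z_j)=1/2$ for $i\ne j$. Their kernel matrix is the Gram matrix of the vectors $(1,e_j)/\sqrt2$. Hence, for all $a\in\mathbf R$ and $w\in\mathbf R^N$, there is $f\in\mathcal H$ with
$$
f(z_j)=a+w_j\ \text{ for all }j,\qquad\|f\|^2\le2(a^2+\|w\|^2).\tag{19}
$$

For $M\ge2$, let $M_0=\min\{M,4\}$, and let $\pi$ be the uniform probability vector on the first $M_0$ agents. Let $A_*$ have first row $\pi^\top$ and all other rows $(\mathbf 1-\pi)^\top/(M-1)$. This matrix is doubly stochastic. The difference $A_*-\mathbf 1\mathbf 1^\top/M$ has rank at most one, and its norm is
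$$
\sqrt{\frac{M-M_0}{M_0(M-1)}}\le\frac12 .
$$
Put $A(t)=A_*$ when $\tau$ divides $t$, and $A(t)=I$ otherwise. The links are given by the positive entries. This network satisfies Assumption 2.1, and it is jointly connected with period $\tau$. Agent 1 hears at most three other agents, once in each period of $\tau$ steps.

**Theorem 5.1.** Let $M\ge2$, $R\ge1$ and $N\ge T\ge\tau$. There is an absolute constant $c>0$ such that the following hold on this network.

(a) For every algorithm, even with unlimited messages, there are data independent of its randomness for which
$$
\mathbb E\,\mathrm{Reg}_1(R)\ge c\min\{T,\ R\sqrt{\tau T}\}.
$$

(b) Let $\beta\ge\log_22T$. For every algorithm with messages of at most $\beta$ bits, there are data satisfying Assumption 2.3 with $|\mathcal X|=N$ for which
$$
\mathbb E\,\mathrm{Reg}_1(R)\ge c\min\Big\{T,\ R\sqrt{\tau T\big(1+\beta^{-1}\ln N\big)}\Big\}.
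$$

*Proof.* Call a sample *neutral* if it is $z_1$ with a fresh uniformly random label. Against an independent uniform label, every prediction has expected hinge loss at least $1$, with equality for predictions in $[-1,1]$. In both parts, agent 1 receives only neutral samples.

(a) Put $K=\lfloor T/\tau\rfloor$, $m=\min\{K,\lceil R^2\rceil\}$ and $n=\lfloor K/m\rfloor\ge K/(2m)$. Assign $n$ full periods to each of $z_1,\dots,z_m$. Throughout such a period, agents $2,\dots,M$ receive the assigned point with one common label. This label is uniform and independent between periods. All remaining samples are neutral.

Agent 1 hears nothing about the label of a period before its last prediction in that period. Its expected network loss is therefore at least $T$.

Choose $f(z_j)=\pm1/2$ for $j\le m$, according to the majority of the $n$ period labels of $z_j$. By (19), this is possible with $\|f\|^2\le m/2\le R^2$. By Khintchine's inequality, a sum of $n$ random signs has expected absolute value at least $\sqrt{n/2}$. Thus
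$$
\mathbb E\,\mathrm{Reg}_1(R)\ge\frac{M-1}M\cdot\frac{\tau m}2\sqrt{\frac n2}\ge\frac\tau8\sqrt{mK}.
$$
The claim follows from $K\ge T/(2\tau)$ and $m\ge\min\{K,R^2\}$.

(b) If $\log_2N<14\beta$, the claim follows from (a). Otherwise, put
$$
m=\Big\lceil\frac{14\beta T}{\tau\log_2N}\Big\rceil,\qquad
\varepsilon=\min\Big\{1,\frac R{\sqrt{10m}}\Big\}.
$$
Then $m\le T\le2^\beta\le\sqrt N$, so
$$
\binom Nm\ge N^{m/2}\ge2^{7\beta T/\tau}\ge2T\cdot2^{6\beta T/\tau}.\tag{20}
$$
Choose a uniformly random set $V\subseteq\{1,\dots,N\}$ of size $m$. Let $y_j=1$ for $j\in V$, and $y_j=-1$ otherwise. By (19), there is $f$ with $f(z_j)=\varepsilon y_j$ and $\|f\|^2\le2\varepsilon^2(1+4m)\le R^2$.

Call a function $h$ *correct* if $y_jh(z_j)>0$ for all $j$. If $h_{1t}$ is not correct, agents $2,\dots,M$ receive a sample $(z_j,y_j)$ with $y_jh_{1t}(z_j)\le0$. On this sample, $h_{1t}$ loses at least $1$, while $f$ loses $1-\varepsilon$. If $h_{1t}$ is correct, they receive neutral samples. Neutral samples contribute nonnegative expected regret against $f$.

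Fix all randomness of the algorithm and all labels of agent 1. These are independent of $V$. Agent 1 receives at most $3T/\tau$ messages, each with fewer than $2^{2\beta}$ possible values. So its classifiers belong to a family of at most $T\cdot2^{6\beta T/\tau}$ functions, and this family does not depend on $V$.

Each function is correct for at most one $V$. By (20), with probability at least $1/2$, no $h_{1t}$ is correct. Hence
$$
\mathbb E\,\mathrm{Reg}_1(R)\ge\frac12\cdot\frac{M-1}M\,\varepsilon T\ge\frac{\varepsilon T}4 .
$$
If $m=1$, then $\varepsilon\ge1/\sqrt{10}$. Otherwise $m\le28\beta T/(\tau\log_2N)$. In both cases the claim follows. □

**Corollary 5.2.** Let $M\ge2$, $R\ge1$, $N\ge T\ge\tau$ and $\beta\ge C_0\log(2MT)$, where $C_0$ is a sufficiently large absolute constant. Consider algorithms with $\beta$-bit messages for the Gaussian kernel SVM. Take the worst case over agents, input dimensions, networks satisfying Assumption 2.1, and data satisfying Assumption 2.3 with $|\mathcal X|\le N$. Then the minimax expected regret is
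$$
\widetilde\Theta\Big(\min\Big\{T,\ R\sqrt{\tau T\big(1+\beta^{-1}\ln N\big)}\Big\}\Big).
$$

*Proof.* Theorem 5.1 gives the lower bound. For the upper bound, run Algorithm 1 with the signals (8) and $d=\lfloor\beta/(C_0\log(2MT))\rfloor$. Convexity and Theorem 4.4 with $\delta=1/T$ give
$$
\mathbb E\,\mathrm{Reg}_i(R)\le1+R+110\,q\ell R\sqrt{LT},\qquad q^2=\widetilde O(1+\beta^{-1}\ln N).
$$
The last assertion of that theorem, with $u_t=0$, gives $\mathcal C(h_{1:T})\le T+1$. Thus the regret is also at most $T+1$. □

**Remark 5.3.** A fixed feature mapping must be large to reach this rate. Suppose that all classifiers of agent 1 lie in a space of dimension $D<N$ that is drawn before the first sample. Then some nonzero $\alpha\in\mathbf R^{D+1}$ satisfies $\sum_j\alpha_jh(z_j)=0$ for all $h$ in that space. Put $y_j=\operatorname{sign}\alpha_j$ on the support of $\alpha$.

At every time, some $j$ in this support has $y_jh_{1t}(z_j)\le0$. Give that sample to all agents. By (19), the regret is at least $T\min\{1,R/\sqrt{2D+2}\}$. So, under Assumption 2.3 and for fixed $R$, a method of the type in [15] needs $D=\widetilde\Omega(T/\tau)$ to attain regret $\widetilde O(R\sqrt{\tau T})$.

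## 6. CONCLUSION

In this paper, we determined the minimax regret of distributed nonlinear SVM learning over switching networks, up to logarithmic factors, as a function of the horizon, the mixing time and the message length. For oblivious inputs, one random feature per message is as good as unlimited communication. For inputs chosen adaptively from $N$ points, $\beta$-bit messages cost the further factor $\sqrt{1+\beta^{-1}\ln N}$.

The algorithm needs common randomness and a bound on the mixing time, and each agent stores its own past samples. Only averaged statistics are exchanged, but no formal privacy guarantee is claimed. The logarithmic factors have not been optimized, and we report no experiments. The lower bounds are tight in $\tau$; the best dependence on the parameters $M$, $B$ and $v$ of [15], taken separately, is not settled here.
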